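# Minimax Estimation in Factor-Driven Two-Regime Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-regime regression whose regime depends on latent factors, recovered by principal components from $N$ series observed over $T$ periods. The threshold effect is of order $T^{-\varphi}$. Writing $n=T^{1-2\varphi}$, Lee, Liao, Seo and Shin (2021) obtained the rate $n\wedge(Nn)^{1/3}$ for the threshold parameter when $T=O(N)$. We show that the minimax rate is $n\wedge N^{1/4}n^{1/2}\wedge N$, and that one estimator attains it whenever $N$ exceeds some positive power of $T$. Throughout their cube root phase, this estimator converges faster, is asymptotically normal, and is efficient in the Gaussian model. Its slope component has the oracle property in every phase. We also extend the least-squares limit theory to panels much narrower than $T$.

## 1 Introduction

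Consider observations $(y_t,x_t,\mathcal Y_t)$, $t=1,\dots,T$, that satisfy
$$y_t=x_t'\beta_0+x_t'\delta_0\,1\{g_t'\phi_0>0\}+\varepsilon_t,\qquad g_t=(F_t',-1)',\tag{1.1}$$
$$\mathcal Y_t=\Lambda F_t+e_t.\tag{1.2}$$
The factors $F_t\in\mathbb R^K$ are latent, and $\mathcal Y_t\in\mathbb R^N$. The jump is $\delta_0=T^{-\varphi}d_0$, with $\varphi\in(0,1/2)$ unknown. Let $\alpha_0=(\beta_0',\delta_0')'$, and let $\gamma_0$ be $\phi_0$ expressed in the coordinates of the principal components. Two scales govern the problem:
$$n=T^{1-2\varphi},\qquad \sigma=N^{-1/2}.$$
The first is the rate of convergence with observed factors. The second is the size of the error in an estimated factor.

The model was introduced by Lee, Liao, Seo and Shin (2021), henceforth LLSS, as an extension of the threshold regressions of Chan (1993) and Hansen (2000). Their Theorem 4.3 assumes $T=O(N)$ and gives the limit law of least squares. The rate for $\gamma_0$ is $n\wedge(Nn)^{1/3}$. When $N\ll n^2$, the limit is of the cube root type of Kim and Pollard (1990). We know of no later improvement of this rate or of the condition on $N$.

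Two other lines of work are close to ours. With an observed index, Seo and Linton (2007), following Horowitz (1992), smooth the least-squares criterion and obtain a normal limit at a slower rate. Mukherjee et al. (2020) extend this to very small bandwidths, and Ohnishi and Li (2026) give a Bayesian counterpart. We use the smoothed criterion of this literature. Ramdas et al. (2014) study a scalar threshold with independent binary labels and uniform Berkson noise of known width $\sigma$. For $n$ observations they find the minimax error $n^{-1}\vee(\sigma/n)^{1/2}$, up to logarithms. That result anticipates the first two terms of our rate. It involves no first stage, and exact symmetry rules out the third term.

Our main finding is that the cube root rate belongs to least squares and not to the model. The minimax rate is
$$r_{NT}=n\;\wedge\;N^{1/4}n^{1/2}\;\wedge\;N.\tag{1.3}$$
It is attained by smoothing at a bandwidth of order $N^{-1/2}$, without knowledge of $\varphi$. In the cube root phase of LLSS the gain is the diverging factor $(n^2/N)^{1/12}$. For example, if $N=T$ and $\varphi<1/4$, the rate improves from $T^{2/3-2\varphi/3}$ to $T^{3/4-\varphi}$.

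Second, the limit in that phase is normal, so Wald inference is valid. In the Gaussian model, a data-driven bandwidth attains the local asymptotic minimax bound.

Third, the condition $T=O(N)$ is replaced by $N\ge T^{\kappa_0}$ for an arbitrary $\kappa_0>0$. Our estimator of $\alpha_0$ has the oracle property over this whole range, whereas least squares loses it when $N\ll n$.

Section 2 defines the estimators and Section 3 gives the conditions. Section 4 contains the main results, Section 5 treats inference, and Section 6 concludes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for the $L^p$ norm. An overline denotes an average over $t\le T$. The standard normal distribution function is $\Phi$, with density $\Phi'$, and $\mathbb E_S$ integrates over an auxiliary variable $S\sim\mathcal N(0,1)$. The last unit vector of $\mathbb R^K$ is $\iota$. Positive constants $c,C$ do not depend on $(N,T)$, and $a\ll b$ means $a/b\to0$. The dimensions of $x_t$ and $F_t$ are fixed and known.

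## 2 Estimation

### 2.1 Principal Components and the Target

Let $U$ contain the $K$ leading orthonormal eigenvectors of $\Sigma=\mathbb E\mathcal Y_t\mathcal Y_t'$, and let the diagonal matrix $ND$ contain their eigenvalues. Define $\widehat U$ and $\widehat D$ in the same way from $\widehat\Sigma=\overline{\mathcal Y\mathcal Y'}$. Signs are a matter of labeling, and we fix them by making the diagonal of $\widehat U'U$ nonnegative. The usual estimated factors are
$$\widetilde F_t=(N\widehat D)^{-1/2}\widehat U'\mathcal Y_t,\qquad \widetilde f_t=(\widetilde F_t',-1)'.$$

The latent factors are defined only up to a linear transformation. We choose it so that $U'\Lambda=(ND)^{1/2}$. The population principal components are then
$$\breve F_t=(ND)^{-1/2}U'\mathcal Y_t=F_t+\sigma h_t,\qquad h_t=D^{-1/2}U'e_t.$$

The target is that of LLSS. Put
$$\widetilde H'=\widehat D^{-1}\,\overline{\widetilde FF'}\,\Lambda'\Lambda/N,\qquad H_T=\operatorname{diag}(\widetilde H,1).$$
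Then $\gamma_0$ is $H_T^{-1}\phi_0$, scaled to have first coordinate one. It does not depend on our normalization of $F_t$. For a vector $\gamma\in\mathbb R^{K+1}$, we write $\gamma_2$ for its last $K$ coordinates and $\gamma_F$ for its first $K$. The parameter space is $\Gamma=\{1\}\times\Gamma_2$.

### 2.2 Estimator

For $\alpha=(\beta',\delta')'$, let
$$q_t(\alpha)=(y_t-x_t'\beta-x_t'\delta)^2-(y_t-x_t'\beta)^2.$$
Let $\widehat\tau$ be any positive statistic that converges in probability to a constant $\tau\in(0,\infty)$. The choice $\widehat\tau=1$ is allowed.

**Algorithm.**

1. Compute the least-squares estimator $(\widetilde\alpha,\widetilde\gamma)$, which minimizes $\sum_t(y_t-x_t'\beta-x_t'\delta1\{\widetilde f_t'\gamma>0\})^2$ over all $\alpha$ and $\gamma\in\Gamma$.
2. Set aside the periods with $-1/\log T<\widetilde f_t'\widetilde\gamma\le1/\log T$. On the other periods, regress $y_t$ on $(x_t',x_t'1\{\widetilde f_t'\widetilde\gamma>0\})'$. Call the coefficient $\widehat\alpha$.
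3. Using all periods, compute
$$\widehat\gamma\in\operatorname*{argmin}_{\gamma\in\Gamma}\ \sum_{t=1}^Tq_t(\widehat\alpha)\,\Phi\!\left(\frac{\sqrt N\,\widetilde f_t'\gamma}{\widehat\tau}\right).\tag{2.1}$$

Step 2 removes the periods that factor estimation may misclassify. Such misclassification biases the slopes, a problem studied for mismeasured threshold variables by Chong et al. (2018). Step 3 matches the bandwidth to the error already present in the index.

## 3 Regularity Conditions

The distribution of the data and the parameters may change with $T$, provided that the constants below stay fixed. Define
$$u_t=g_t'\phi_0,\qquad \mathbf 1_t=1\{u_t>0\},\qquad Z_t=(x_t',x_t'\mathbf 1_t)',\qquad \xi_t=h_t'\phi_{0F}.$$
Let $w_t$ be the last $K$ coordinates of $g_t$.

**Assumption 1.**

1. $N\ge T^{\kappa_0}$ for a fixed $\kappa_0>0$. The exponent $\varphi\in(0,1/2)$ is fixed, and $|d_0|\le C$.
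2. $(x_t,F_t,e_t,\varepsilon_t)$ is strictly stationary. Its $\rho$-mixing coefficients are bounded by a fixed nonincreasing summable sequence $(\rho_m)$.
3. $\mathbb E[\varepsilon_t\mid x_s,F_s,e_s,\varepsilon_{s-1},\ s\le t]=0$ and $\mathbb E|x_t|^8+\mathbb E\varepsilon_t^8\le C$.

**Assumption 2.**

1. $\mathbb Ee_t=0$ and $\mathbb EF_te_t'=0$. The eigenvalues of $\Lambda'\Lambda/N$ and $\mathbb EF_tF_t'$ lie in $[c,C]$. The diagonal entries of $D$ differ by at least $c$.
2. For every $p<\infty$ and $t\le T$,
$$\|F_t\|_p+\sup_{|a|=1}\|a'e_t\|_p\le C_p,\qquad \Big\|\sum_{s\le T}F_se_s'e_t\Big\|_p\le C_p(N+\sqrt{NT}).$$

The last bound follows from Assumptions 6(iv) and 7 of LLSS. Under serial independence it follows from the other conditions, by conditioning on $e_t$ and applying Rosenthal's inequality to the terms with $s\ne t$.

Let $\mathcal C_t$ be the $\sigma$-field generated by $(w_t,h_t)$. Suppose that $u_t$ has a conditional density $p_t$ given $\mathcal C_t$, and put
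$$m_t(u)=\mathbb E[(x_t'd_0)^2\mid u_t=u,\mathcal C_t]\,p_t(u),\qquad m_t^\varepsilon(u)=\mathbb E[(\varepsilon_tx_t'd_0)^2\mid u_t=u,\mathcal C_t]\,p_t(u).$$

**Assumption 3.**

1. There is a $\mathcal C_t$-measurable $L_t$ with $\mathbb EL_t^2\le C$ such that, for all $u$,
$$\mathbb E[1+|x_t|^8+\varepsilon_t^8\mid u_t=u,\mathcal C_t]\,p_t(u)\le L_t,$$
$$|m_t(u)-m_t(0)|+|m_t^\varepsilon(u)-m_t^\varepsilon(0)|\le L_t|u|.$$
2. Almost surely, $\sup_{z\ge0}|\mathbb P(\xi_t>z\mid x_t,F_t)-\mathbb P(\xi_t<-z\mid x_t,F_t)|\le C\sigma$.

Suppose that $e_t$ is independent of $(x_t,F_t,\varepsilon_t)$. Then part 1 is an ordinary smoothness condition on the model with observed factors. Part 2 holds if $e_t$ is symmetric. It also holds by the Berry–Esseen theorem if the $e_{it}$ are independent across $i$, their variances are bounded below, and the loadings are bounded. In that case $U=\Sigma U(ND)^{-1}$ has entries of order $\sigma$.

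**Assumption 4.**

1. $\Gamma_2$ is a fixed compact set, $\phi_0\in\Gamma$, and $\Gamma_2$ contains the ball of radius $c$ around $\phi_{02}$.
2. For every $\phi\in\Gamma$, the matrices $\mathbb E[x_tx_t'1\{u_t>0,\,g_t'\phi>0\}]$ and $\mathbb E[x_tx_t'1\{u_t\le0,\,g_t'\phi\le0\}]$ have eigenvalues at least $c$.
3. For every $v\in\mathbb R^K$, both $\mathbb E[m_t(0)|w_t'v|]$ and $\mathbb E[m_t^\varepsilon(0)|w_t'v|]$ are at least $c|v|$.

These four assumptions suffice for the rates. To describe limit laws, define the finite measures
$$\mu_T(dw,dz)=\mathbb E[m_t(0)1\{w_t\in dw,\ \xi_t\in dz\}],\qquad \nu_T(dw)=\mathbb E[m_t^\varepsilon(0)1\{w_t\in dw\}].$$
Their moments of every order are bounded in $T$. Hence every subsequence has a further subsequence along which the next assumption holds.

**Assumption 5.** $\sqrt N/n\to\omega\in[0,\infty]$. The measures $\mu_T$ and $\nu_T$ converge weakly to $\mu$ and $\nu$. The matrices $\mathbb EZ_tZ_t'$ and $\mathbb EZ_tZ_t'\varepsilon_t^2$ converge.

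The final assumption is used only for the comparison with least squares in Theorem 4.5. It plays the role of Assumption 8(ii) of LLSS.

**Assumption 6.** Under $\mu_T$, the variable $z$ has a conditional density $\mathsf p_T(z\mid w)\le C$. Whenever $z_T\to0$, we have $\sup_w|\mathsf p_T(z_T\mid w)-\mathsf p_T(0\mid w)|\to0$. Moreover, $\int ww'\,\mathsf p_T(0\mid w)\,d\mu_T$ converges to a positive definite $J_0$.

**Remark 3.1.** Like those of LLSS, our conditions permit serial dependence, cross-sectional dependence and heteroskedasticity. The two sets are not nested.

- We impose $\mathbb EF_te_t'=0$ and moment bounds on all $a'e_t$. We require approximate symmetry at every $z$, not only at zero, and we state smoothness for the weighted densities.
- We do not need $T=O(N)$, exponential tails, or a normal limit for $\xi_t$.
- We do not assume that $\inf_\phi|g_t'\phi|$ has a density, as in their Assumption 9(v). Under our conditions that variable has an atom at zero, so the first stage needs a different argument.

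No result of LLSS is used in the proofs.

## 4 Asymptotic Properties

### 4.1 Rates of Convergence

**Theorem 4.1.** *Under Assumptions 1–4,*
$$|\widehat\gamma-\gamma_0|=O_P\!\left(\frac1n+\frac1{N^{1/4}n^{1/2}}+\frac1N\right)$$
*and*
$$\sqrt T(\widehat\alpha-\alpha_0)=(\mathbb EZ_tZ_t')^{-1}\frac1{\sqrt T}\sum_{t=1}^TZ_t\varepsilon_t+o_P(1).\tag{4.1}$$

Let $\mathcal P_T$ be the class of specifications that satisfy Assumptions 1–4 with given constants. Theorem 4.1 applies to every sequence of such specifications. With $\widehat\tau=1$, it therefore holds uniformly over $\mathcal P_T$. The next result shows that its rate cannot be improved.

**Theorem 4.2.** *Let $0$ be interior to $\Gamma_2$. Suppose that the lower constants defining $\mathcal P_T$ are small enough and the upper constants are large enough. Then there is $c_1>0$ such that, for every sequence $N\ge T^{\kappa_0}$,*
$$\liminf_{T\to\infty}\ \inf_{\check\gamma}\ \sup_{P\in\mathcal P_T}P\big(r_{NT}|\check\gamma-\gamma_0|\ge c_1\big)\ge\frac14.$$
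*The infimum is over all estimators, including those that know $\alpha_0$ and $\Lambda$.*

The first two terms of the lower bound already arise for independent Gaussian data. The term $1/N$ reflects a lack of identification. We construct two specifications with identical observables whose thresholds differ by order $1/N$. In one of them $e_t$ is uncorrelated with $F_t$ but not independent of it.

### 4.2 Asymptotic Distribution

Let $W$ be the continuous centered Gaussian process on $\mathbb R^K$ with covariance
$$\mathbb EW(v)W(\bar v)=\int\mathcal H(w;v,\bar v)\,d\nu,\qquad \mathcal H(w;v,\bar v)=\tfrac12\big(|w'v|+|w'\bar v|-|w'(v-\bar v)|\big).$$
For $\omega\in(0,\infty]$, define
$$\mathbb Q_\omega(v)=\int\big(|w'v+z/\omega|-|z/\omega|\big)\,d\mu+2W(v).$$
Also put
$$\Omega=\int ww'\,d\nu,\qquad J_\tau=\frac1\tau\int ww'\,\Phi'(z/\tau)\,d\mu,\qquad V_\tau=\frac{J_\tau^{-1}\Omega J_\tau^{-1}}{2\sqrt\pi\,\tau}.$$
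These matrices are positive definite by Assumption 4.3.

**Theorem 4.3.** *Let Assumptions 1–5 hold.*

*(i) If $\omega\in(0,\infty]$, then*
$$n(\widehat\gamma_2-\gamma_{02})\xrightarrow{d}\operatorname*{argmin}_v\ \mathbb E_S\,\mathbb Q_\omega(v+\tau S\iota/\omega).$$

*(ii) If $n^{2/3}\ll N\ll n^2$, then*
$$N^{1/4}n^{1/2}(\widehat\gamma_2-\gamma_{02})\xrightarrow{d}\mathcal N(0,V_\tau).$$

*In both cases $\widehat\gamma$ and $\widehat\alpha$, centered and scaled, are asymptotically independent.*

When $\omega=\infty$, the limit is that of least squares with observed factors. Smoothing therefore costs nothing in that phase.

To discuss efficiency, define the *Gaussian model* as follows. The data are i.i.d. over $t$, and $x_t,F_t,e_t,\varepsilon_t$ are mutually independent. The regressor has a fixed bounded distribution with $\mathbb Ex_tx_t'$ nonsingular. The vectors $d_0\ne0$ and $\phi_0$ are fixed, as is $D$, which has distinct positive entries. Finally,
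$$\Lambda=U(ND)^{1/2},\quad F_t\sim\mathcal N(0,I_K-\sigma^2D^{-1}),\quad e_t\sim\mathcal N(0,I_N),\quad \varepsilon_t\sim\mathcal N(0,1).$$

Here $\xi_t\sim\mathcal N(0,s_0^2)$ with $s_0^2=\phi_{0F}'D^{-1}\phi_{0F}$. It follows that
$$V_\tau=\sqrt\pi\,\frac{s_0^2+\tau^2}{\tau}\,\Omega^{-1}.$$
This is smallest at $\tau=s_0$, where the bandwidth equals the standard error of the estimated index. Let $P_v$ be the Gaussian model with $\phi_{02}$ replaced by $\phi_{02}+v/r_{NT}$, and let $\gamma_0(v)$ be its target.

**Theorem 4.4.** *In the Gaussian model, suppose that $n^{2/3}\ll N\ll n^2$. Let $\mathcal L\ge0$ be bounded and Lipschitz, with convex symmetric sublevel sets. For every sequence of estimators $\check\gamma$,*
$$\sup_{\mathcal V\ \mathrm{finite}}\ \liminf_{T\to\infty}\ \max_{v\in\mathcal V}\ \mathbb E_v\,\mathcal L\big(r_{NT}\{\check\gamma_2-\gamma_{02}(v)\}\big)\ \ge\ \mathbb E\,\mathcal L\big(\mathcal N(0,V_{s_0})\big).$$
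*Equality holds for $\widehat\gamma$ with $\widehat\tau^2=\widetilde\gamma_F'\widehat D^{-1}\widetilde\gamma_F$.*

### 4.3 Least Squares in Narrow Panels

The same arguments give the least-squares limits of LLSS without the condition $T=O(N)$.

**Theorem 4.5.** *Let Assumptions 1–5 hold.*

*(i) If $\omega>0$, then $n(\widetilde\gamma_2-\gamma_{02})\xrightarrow{d}\operatorname{argmin}_v\mathbb Q_\omega(v)$.*

*(ii) If $\omega=0$, Assumption 6 holds, and $N\ge T^\kappa$ for some $\kappa>1/2-\varphi$, then*
$$(Nn)^{1/3}(\widetilde\gamma_2-\gamma_{02})\xrightarrow{d}\operatorname*{argmin}_v\{v'J_0v+2W(v)\}.$$

*(iii) If $N\gg n$, then $\widetilde\alpha$ satisfies (4.1). If $N\ll n$ and Assumption 6 holds, then $\sqrt T|\widetilde\alpha-\alpha_0|\to\infty$ in probability.*

The limit in (ii) is almost surely nonzero, because $W$ is a Brownian motion along $\iota$. Thus least squares is strictly slower than $\widehat\gamma$ on the same data-generating processes.

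### 4.4 Phase Transition

The following table collects the results for $\gamma_0$.

| Panel width | Least-squares rate | Minimax rate, attained by $\widehat\gamma$ | Limit of $\widehat\gamma$ |
|---|---|---|---|
| $N\gg n^2$ | $n$ | $n$ | as with observed factors |
| $N\asymp n^2$ | $n$ | $n$ | argmin of a smoothed process |
| $n^{2/3}\ll N\ll n^2$ | $(Nn)^{1/3}$ | $N^{1/4}n^{1/2}$ | normal |
| $N=O(n^{2/3})$ | $(Nn)^{1/3}$ in the range of Theorem 4.5(ii) | $N$ | not derived |

For $N=T^\kappa$, the boundary $\kappa=2-4\varphi$ is the one found by LLSS. Theorem 4.2 shows that no estimator can move it. The second boundary, $\kappa=(2-4\varphi)/3$, is new. The cube root phase of LLSS, $1\le\kappa<2-4\varphi$, lies entirely in the third row.

## 5 Inference

By (4.1), inference on $\alpha_0$ can proceed as if the regimes were known. For $\gamma_0$, let $\widehat\psi_t$ be the gradient in $\gamma_2$ of the $t$th summand in (2.1). Let $\widehat{\mathcal J}$ be the Hessian of the sum. Evaluate both at $\widehat\gamma$, and set
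$$\widehat V=\widehat{\mathcal J}^{-1}\Big(\sum_t\widehat\psi_t\widehat\psi_t'\Big)\widehat{\mathcal J}^{-1}.$$

**Theorem 5.1.** *Under the conditions of Theorem 4.3(ii), $r_{NT}^2\widehat V\to V_\tau$ in probability. Consequently,*
$$(\widehat\gamma_2-\gamma_{02})'\widehat V^{-1}(\widehat\gamma_2-\gamma_{02})\xrightarrow{d}\chi^2_K.$$

The statistic requires neither $\varphi$ nor an estimate of the $N\times N$ covariance matrix of $e_t$. The bootstrap of LLSS uses such an estimate, but it also covers $\omega>0$.

## 6 Conclusions

When the regime is driven by estimated factors, smoothing at the scale of their error improves the rate of convergence. The resulting estimator is minimax for every panel width $N\ge T^{\kappa_0}$. In the intermediate phase it is asymptotically normal, and it is efficient under Gaussianity. We have not treated fixed jumps or optimal constants when $\omega>0$. It also remains open how far the term $1/N$ can be reduced if $e_t$ and $F_t$ are assumed independent.

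## Appendix A: Proofs of the Upper Bounds and Limit Laws

### A.1 A Roadmap of the Proof

Section A.2 compares sample and population principal components. Section A.3 studies the population criterion, and Section A.4 treats the slopes. Section A.5 gives one local expansion of the unsmoothed criterion. The smoothed criterion and its derivatives are averages of that expansion over shifts of the intercept, and this yields all the limit laws. In the normal phase we follow Seo and Linton (2007) and Mukherjee et al. (2020): we show that the error is smaller than the bandwidth and then linearize.

Let $\breve u_t=u_t+\sigma\xi_t$. Let $\breve w_t$ and $\widetilde w_t$ be the last $K$ coordinates of $(\breve F_t',-1)'$ and $\widetilde f_t$. Note that $w_t'\iota=\breve w_t'\iota=\widetilde w_t'\iota=-1$. For $\theta\in\mathbb R^K$, define
$$\chi_t(\theta)=1\{\breve u_t+\breve w_t'\theta>0\},\qquad \chi_t^0(\theta)=1\{u_t+w_t'\theta>0\}.$$

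A *weight* is a function $X_t$ of $(x_t,F_t,e_t,\varepsilon_t)$ with $|X_t|\le C\mathcal X_t$, where $\mathcal X_t=(1+|x_t|^2+\varepsilon_t^2)|\breve w_t|^2$. For a weight, put
$$E_X(\theta)=\mathbb E[X_t\{\chi_t(\theta)-\chi_t(0)\}],\qquad \mathbb G^X(\theta)=\sqrt T\,\big[\,\overline{X\{\chi(\theta)-\chi(0)\}}-E_X(\theta)\big].$$

By Assumption 3.1, every $\mathcal C_t$-measurable interval $I$ of length $|I|$ satisfies
$$\mathbb E[\mathcal X_t^4\,1\{u_t\in I\}\mid\mathcal C_t]\le CL_t|\breve w_t|^8|I|.\tag{A.1}$$
In particular, $E_X$ is Lipschitz. Also $\mathbb E[\mathcal X_t^4|\chi_t(\theta)-\chi_t^0(\theta)|]\le C\sigma$ on bounded sets.

We repeatedly use the variance bound $\operatorname{var}(\sum_{t\le T}Y_t)\le CT\operatorname{var}(Y_1)$ for functions $Y_t$ of the period-$t$ variables. It follows from Assumption 1.2.

### A.2 The Effect of Estimating the Factors

Write $O_*(a)$ for a quantity that is $O_P(T^\eta a)$ for every $\eta>0$. The maximum of $T$ variables with uniformly bounded moments of every order is $O_*(1)$.

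The next proof uses the eigenvector identity underlying Bai (2003). Expanding around population principal components avoids a remainder that depends on $N$ alone. For related comparisons of rotation matrices, see Bai and Ng (2020).

**Lemma A.1.** *Let $H_*'=\widehat D^{-1/2}\widehat U'UD^{1/2}$. Let $\gamma_*=\lambda\operatorname{diag}(H_*,1)^{-1}\phi_0$, where $\lambda$ makes the first coordinate one. Then $H_*-I_K$, $\lambda-1$ and $\gamma_*-\phi_0$ are $O_P(T^{-1/2})$. Moreover,*
$$|\widetilde H-H_*|+|\gamma_0-\gamma_*|=O_P(\sigma^2+\sigma T^{-1/2}),\tag{A.2}$$
$$\max_t|\widetilde f_t'\gamma_*/\lambda-\breve u_t|=O_*(T^{-1}+\sigma T^{-1/2}),\qquad \max_t|\widetilde w_t/\lambda-\breve w_t|=O_*(T^{-1/2}).\tag{A.3}$$

*Proof.* *Step 1: eigenvectors.* Let $\Pi=I_N-UU'$. Since $\Sigma=\Lambda\mathbb E[F_tF_t']\Lambda'+\mathbb Ee_te_t'$, Weyl's inequality shows that the entries of $D$ lie in $[c,C]$ and that $\|\Pi\Sigma\Pi\|\le C$. Hence $\|\Pi\Lambda\|\le C$, and $\Lambda'\Lambda/N=D+O(\sigma^2)$.

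The variance bound gives $\mathbb E|\widehat\Sigma-\Sigma|^2\le C\,\mathbb E|\mathcal Y_t|^4/T\le CN^2/T$. By the Weyl and Davis–Kahan inequalities, $\widehat D-D$ and $\widehat U-U$ are $O_P(T^{-1/2})$. This proves the first assertion.

*Step 2: the remainder.* Put $\breve e_t=\Pi\mathcal Y_t$. Then
$$\widetilde F_t=H_*'\breve F_t+r_t,\qquad r_t=(N\widehat D)^{-1/2}\widehat U'\breve e_t.$$
The eigenvector equation reads $(N\widehat D)^{-1/2}\widehat U'=(N\widehat D)^{-1}\overline{\widetilde F\mathcal Y'}$. Since $\mathcal Y_s'\breve e_t=\breve e_s'\breve e_t$, it gives
$$r_t=(N\widehat D)^{-1}\big(H_*'\,\overline{\breve F\breve e'}+\overline{r\breve e'}\big)\breve e_t.\tag{A.4}$$

Write $\breve e_t=e_t+\Xi b_t$, where $\Xi=(-U,\Pi\Lambda)$ has bounded norm and $b_t=(e_t'U,F_t')'$. Let $\langle\cdot\rangle$ denote a sample mean minus its expectation. Because $\mathbb E\breve F_t\breve e_t'=0$ and $\mathbb EF_te_t'=0$,
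$$\overline{\breve F\breve e'}\,\breve e_t=\overline{Fe'}\,e_t+\sigma\langle he'\rangle e_t+\langle\breve Fe'\Xi\rangle b_t+\langle\breve Fb'\rangle\Xi'\breve e_t.$$
The following bounds are uniform in $t$.

- The first term is $O_*(N/T+\sqrt{N/T})$ by Assumption 2.2.
- The second is $O_*(\sqrt{N/T})$, since $\mathbb E|\langle he'\rangle|^2\le CN/T$ and $\max_t|e_t|=O_*(\sqrt N)$.
- The last two are $O_*(T^{-1/2})$, since they involve vectors of fixed dimension with bounded moments.

By the Cauchy–Schwarz inequality,
$$N^{-1}|\overline{r\breve e'}\,\breve e_t|\le N^{-1}\|\Pi\widehat\Sigma\Pi\|^{1/2}|\breve e_t|\max_s|r_s|=O_*(\sigma+T^{-1/4})\max_s|r_s|.$$
The coefficient is $o_P(1)$ because $N\ge T^{\kappa_0}$. Absorbing this term in (A.4) gives $\max_t|r_t|=O_*(T^{-1}+\sigma T^{-1/2})$. Now (A.3) follows from $\widetilde f_t'\gamma_*=\lambda\breve u_t+r_t'\gamma_{*F}$ and Step 1.

*Step 3: the rotations.* The eigenvector equation also gives $H_*'=\widehat D^{-1}\overline{\widetilde F\breve F'}D$. Therefore
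$$H_*'-\widetilde H'=\sigma\widehat D^{-1}\,\overline{\widetilde Fh'}\,D+O_P(\sigma^2).$$
Finally, $\overline{\widetilde Fh'}=H_*'(\overline{Fh'}+\sigma\overline{hh'})+\overline{rh'}=O_P(T^{-1/2}+\sigma)$. This proves (A.2). ∎

From now on, fix $\eta\in(0,\varphi/2)$ so small that
$$a_T:=\sigma+T^\eta n^{-1/2}\quad\text{satisfies}\quad T^{4\eta}a_T\to0.$$
Parametrize $\gamma$ by $\theta=\gamma_2-\gamma_{*2}$, and let $\widetilde\theta$ and $\widehat\theta$ correspond to the two estimators. With probability tending to one, the range of $\theta$ is bounded and contains a fixed ball around zero. Put
$$\widetilde\chi_t(\theta)=1\{\widetilde f_t'\gamma_*+\widetilde w_t'\theta>0\},\qquad \Delta(\epsilon)=T^{\eta-1/2}(T^{-1/2}+\sigma+\epsilon).$$

By (A.3), with probability tending to one the following holds for all $t\le T$, $\epsilon>0$, $|\theta|\le\epsilon$ and $s\in\mathbb R$:
$$\chi_t\big(\theta+s\iota/\lambda+\Delta(\epsilon)\iota\big)\le\widetilde\chi_t(\theta+s\iota)\le\chi_t\big(\theta+s\iota/\lambda-\Delta(\epsilon)\iota\big).\tag{A.5}$$
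Apply this to the positive and negative parts of a weight, and use Lemma C.1. For deterministic $\epsilon\le\epsilon_1$, uniformly in $|\theta|\le\epsilon$ and $|s|\le\epsilon_1$, we obtain
$$\overline{X\{\widetilde\chi(\theta+s\iota)-\chi(0)\}}=E_X(\theta+s\iota/\lambda)+O_P\big(\Delta(\epsilon)+\sqrt{\epsilon_1/T}\big).\tag{A.6}$$

### A.3 The Drift

Let $k$ be a monomial on $\mathbb R^K$ of degree at most two. Define
$$M_k(\theta)=\mathbb E\big[(x_t'd_0)^2(1-2\cdot\mathbf 1_t)\,k(\breve w_t)\{\chi_t(\theta)-\chi_t(0)\}\big],$$
$$B_k(\theta)=\int k(w)\big(|\sigma z+w'\theta|-|\sigma z|\big)\,d\mu_T.$$
We omit the subscript when $k=1$. The subscripts $w$ and $ww'$ denote the corresponding vector and matrix. Also let $M^0(\theta)=\mathbb E[(x_t'd_0)^2|\chi_t^0(\theta)-\mathbf 1_t|]$.

**Lemma A.2.**

*(i) For all $\theta$, $|M_k(\theta)-B_k(\theta)|\le C|\theta|(\sigma+|\theta|)$.*

*(ii) On bounded sets, $M^0(\theta)\ge c|\theta|$ and $M(\theta)\ge c|\theta|-C\sigma$.*

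*(iii) If $\psi$ is odd, nondecreasing and bounded by one, then $|\int w\,\psi(z)\,d\mu_T|\le C\sigma$.*

*Proof.* Put $\Psi_t(a)=|\int_{-a}^0m_t(u)\,du|$. We have
$$(1-2\cdot\mathbf 1_t)(1\{u_t+a>0\}-\mathbf 1_t)=|1\{u_t+a>0\}-\mathbf 1_t|.$$
Conditioning on $\mathcal C_t$ therefore gives
$$M_k(\theta)=\mathbb E\big[k(\breve w_t)\{\Psi_t(\sigma\xi_t+\breve w_t'\theta)-\Psi_t(\sigma\xi_t)\}\big].$$
The derivative of $\Psi_t(a)-m_t(0)|a|$ is bounded by $L_t|a|$ almost everywhere. So replacing $\Psi_t(a)$ by $m_t(0)|a|$ costs at most $C|\theta|(\sigma+|\theta|)$. Replacing $\breve w_t$ by $w_t$ then costs at most $C\sigma|\theta|$. This proves (i).

Similarly, $M^0(\theta)=\mathbb E\Psi_t(w_t'\theta)\ge c|\theta|-C|\theta|^2$ by Assumption 4.3. Since $M^0$ is nondecreasing along rays from zero, a linear lower bound holds on every bounded set. By (A.1), $M=M^0+O(\sigma)$ there. This proves (ii).

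For (iii), integrating Assumption 3.2 over the level sets of $\psi$ gives $|\mathbb E[\psi(\xi_t)\mid x_t,F_t]|\le C\sigma$. Insert this in
$$\int w\,\psi(z)\,d\mu_T=\lim_{a\downarrow0}\frac1{2a}\,\mathbb E\big[w_t\,\psi(\xi_t)(x_t'd_0)^21\{|u_t|\le a\}\big].$$
The result is at most $C\sigma\,\mathbb E[|w_t|m_t(0)]$ in norm. ∎

### A.4 Preliminary Rates and the Oracle Property

**Lemma A.3.** *We have $|\widetilde\theta|+T^\varphi|\widetilde\alpha-\alpha_0|=O_P(a_T)$, and (4.1) holds.*

*Proof.* *Step 1: least squares.* By (A.1), (A.6) and the variance bound, uniformly on bounded sets,
$$\overline{X\widetilde\chi(\theta)}=\mathbb E[X_t\chi_t^0(\theta)]+O_P(a_T),\qquad T^\varphi\,\overline{x\varepsilon\widetilde\chi(\theta)}=O_P(a_T).\tag{A.7}$$
Here $X$ is any weight with $|X_t|\le C|x_t|^2$. The second bound uses $\mathbb E[x_t\varepsilon_t\chi_t(\theta)]=0$.

Write $\widetilde{\mathbf 1}_t=\widetilde\chi_t(\widetilde\theta)$, $\widetilde Z_t=(x_t',x_t'\widetilde{\mathbf 1}_t)'$ and $\mathbf a=T^\varphi(\widetilde\alpha-\alpha_0)$. Put
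$$\mathcal D_t=\widetilde Z_t'\mathbf a+x_t'd_0(\widetilde{\mathbf 1}_t-\mathbf 1_t),\qquad \mathcal D_t^0=x_t'd_0(\widetilde\chi_t(0)-\mathbf 1_t).$$
Compare the sums of squares at $(\widetilde\alpha,\widetilde\gamma)$ and $(\alpha_0,\gamma_*)$. By (A.7),
$$\overline{\mathcal D^2}\le\overline{(\mathcal D^0)^2}+2T^\varphi\,\overline{\varepsilon(\mathcal D-\mathcal D^0)}\le O_P(a_T)(1+|\mathbf a|).$$

For a lower bound, keep only the periods with $\widetilde{\mathbf 1}_t=\mathbf 1_t$. The point $\phi_{02}+\widetilde\theta$ is within $o_P(1)$ of $\Gamma_2$, and the matrices in Assumption 4.2 are Lipschitz in $\phi$. Hence (A.7) gives $\overline{\mathcal D^2}\ge c|\mathbf a|^2$ with probability tending to one.

It follows that $|\mathbf a|^2+\overline{\mathcal D^2}=O_P(a_T)$, and so $\overline{(x'd_0)^2|\widetilde{\mathbf 1}-\mathbf 1|}=O_P(a_T)$. By (A.7) and Lemma A.2(ii), $|\widetilde\theta|=O_P(a_T)$.

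The normal equations are
$$\overline{\widetilde Z\widetilde Z'}\,(\widetilde\alpha-\alpha_0)=\overline{\widetilde Z\varepsilon}+T^{-\varphi}\mathbf b,\qquad \mathbf b=\overline{\widetilde Zx'd_0(\mathbf 1-\widetilde{\mathbf 1})}.\tag{A.8}$$
By (A.7), $\mathbf b$ and $T^\varphi\overline{\widetilde Z\varepsilon}$ are $O_P(a_T)$, and $\overline{\widetilde Z\widetilde Z'}=\mathbb EZ_tZ_t'+o_P(1)$. The eigenvalues of $\mathbb EZ_tZ_t'$ are bounded below by Assumption 4.2. Thus $|\mathbf a|=O_P(a_T)$.

*Step 2: the trimmed regression.* Let $s_T=1/\log T$. By Step 1 and (A.3),
$$\max_t|\widetilde f_t'\widetilde\gamma/\lambda-u_t|=O_*(a_T)=o_P(s_T).$$
With probability tending to one, every retained period is therefore classified correctly, and every other period has $|u_t|\le2s_T$. The indicator of a period being set aside is
$$o_t=\widetilde\chi_t(\widetilde\theta-s_T\iota)-\widetilde\chi_t(\widetilde\theta+s_T\iota).$$
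On that event,
$$\overline{ZZ'(1-o)}\,(\widehat\alpha-\alpha_0)=\overline{Z\varepsilon(1-o)}.$$
By (A.1), $\overline{|Z|^2o}=O_P(s_T)$. For $X_t=Z_t\varepsilon_t$ we have $E_X=0$, so (A.6) gives
$$\sqrt T\,\overline{Z\varepsilon o}=O_P(T^\eta a_T+\sqrt{s_T})=o_P(1).$$
This proves (4.1). ∎

### A.5 A Local Expansion

Let $\check\alpha$ be either $\widetilde\alpha$ or $\widehat\alpha$, and define
$$Q_k(\theta)=T^{2\varphi}\,\overline{q(\check\alpha)\,k(\widetilde w)\{\widetilde\chi(\theta)-\chi(0)\}}.$$
Let $\mathbb G_k=\mathbb G^X$ for $X_t=\varepsilon_tx_t'd_0\,k(\breve w_t)$.

Let $\mathcal E$ be the event on which the range of $\theta$ is as described after Lemma A.1, (A.5) holds, and
$$T^\varphi|\check\alpha-\alpha_0|\le C_0a_T,\qquad \tau/2\le\widehat\tau\le2\tau,\qquad \max_{k,t}|k(\widetilde w_t)-k(\breve w_t)|\le T^{\eta-1/2}.$$
By Lemmas A.1 and A.3, $\liminf\mathbb P(\mathcal E)$ is arbitrarily close to one when $C_0$ is large. It therefore suffices to work on $\mathcal E$.

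Put $\epsilon_0=T^{4\eta}(T^{-1}+\sigma^2)$. Our choice of $\eta$ gives $\epsilon_0\ll\sigma\vee n^{-1}$.

**Lemma A.4.** *Write $Q_k=M_k-2n^{-1/2}\mathbb G_k+\mathcal R_k$. For all $\epsilon\ge\epsilon_0$,*
$$\mathbb E\Big[1_{\mathcal E}\sup_{|\theta|\le\epsilon}|\mathcal R_k(\theta)|\Big]\le Ca_T\epsilon+o(1)\sqrt{\epsilon/n},$$
*where $o(1)$ does not depend on $\epsilon$.*

*Proof.* With $\check d=T^\varphi\check\delta$, direct expansion gives, on $\mathcal E$,
$$T^{2\varphi}q_t(\check\alpha)=(x_t'd_0)^2(1-2\cdot\mathbf 1_t)-2T^\varphi\varepsilon_tx_t'\check d+\varrho_t,\qquad |\varrho_t|\le Ca_T|x_t|^2.\tag{A.9}$$
For $\epsilon\ge\epsilon_0$,
$$\Delta(\epsilon)+T^{-1}\le CT^{-3\eta}\epsilon,\qquad T^\varphi\Delta(\epsilon)\le2T^{-\eta}\sqrt{\epsilon/n}+a_T\epsilon.$$
We make five replacements and bound the expected supremum of each error.

1. Replace $\widetilde\chi_t(\theta)$ by $\chi_t(\theta)$. By (A.5), the error is at most $CT^\varphi\,\overline{\mathcal X\{\chi(\theta-\Delta\iota)-\chi(\theta+\Delta\iota)\}}$, where $\Delta=\Delta(\epsilon)$. By (A.1) and Lemma C.1, this contributes at most $CT^\varphi\Delta+CT^{-3\eta/8}\sqrt{\epsilon/n}$.
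2. Replace $k(\widetilde w_t)$ by $k(\breve w_t)$. By (A.1), this contributes at most $CT^\varphi T^{\eta-1/2}\epsilon\le Ca_T\epsilon$.
3. Drop $\varrho_t$. By (A.1), this contributes at most $Ca_T\epsilon$.
4. Replace $\check d$ by $d_0$. By Lemma C.1 for the coordinates of $\varepsilon_tx_tk(\breve w_t)$, which have $E_X=0$, this contributes at most $Ca_T\sqrt{\epsilon/n}$.
5. Replace the average arising from the first term of (A.9) by its expectation $M_k$. By Lemma C.1, this contributes at most $C\sqrt{\epsilon/T}=CT^{-\varphi}\sqrt{\epsilon/n}$.

What remains is $M_k-2n^{-1/2}\mathbb G_k$. ∎

### A.6 Proofs of Theorems 4.1 and 4.3

By the subsequence argument of Section 3, we may impose Assumption 5 when proving Theorem 4.1. Take $\check\alpha=\widehat\alpha$. Up to a positive factor and an additive constant, the criterion (2.1) is
$$Q^s(\theta)=\mathbb E_S\,Q(\theta-\widehat\tau\sigma S\iota).$$
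We have $\Phi'(a)=\mathbb E_S[S1\{a+S>0\}]$ and $\Phi''(a)=\mathbb E_S[(S^2-1)1\{a+S>0\}]$. Hence
$$\nabla Q^s(\theta)=\frac{\mathbb E_S[S\,Q_w(\theta-\widehat\tau\sigma S\iota)]}{\widehat\tau\sigma},\qquad \nabla^2Q^s(\theta)=\frac{\mathbb E_S[(S^2-1)\,Q_{ww'}(\theta-\widehat\tau\sigma S\iota)]}{(\widehat\tau\sigma)^2}.\tag{A.10}$$

The bounds of Lemmas A.2(i), A.4 and C.1 hold for arbitrarily large radii and grow polynomially in the radius. Apply them with radius $\epsilon+2\tau\sigma|S|$ and use Fubini's theorem. This shows that they remain valid after the averages over $S$, for $\epsilon\ge\sigma\vee\epsilon_0$. It also shows that, on the scales used below, the contribution of $|S|>R$ vanishes as $R\to\infty$, uniformly in $T$. Thus locally uniform weak convergence passes through these averages.

*Step 1: localization.* Let $\ell_0=\sigma\vee n^{-1}$. Since $M$ is Lipschitz, for $\epsilon\ge\ell_0$ we have
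$$\mathbb E\Big[1_{\mathcal E}\sup_{|\theta|\le\epsilon}|Q^s(\theta)-M(\theta)|\Big]\le C\big(\sigma+\sqrt{\epsilon/n}+a_T\epsilon\big).$$
Suppose that $2^{j-1}\ell_0<|\widehat\theta|\le2^j\ell_0$, with $j$ large. Then $M(\widehat\theta)\ge c2^j\ell_0$ by Lemma A.2(ii), while $Q^s(\widehat\theta)\le Q^s(0)$ and $M(0)=0$. By Markov's inequality, this happens on $\mathcal E$ with probability at most $C(2^{-j/2}+a_T)$. There are $O(\log T)$ such shells, and $a_T\log T\to0$. Therefore
$$|\widehat\theta|=O_P(\sigma\vee n^{-1}).\tag{A.11}$$

*Step 2: the case $\omega>0$.* Here $n\sigma\to1/\omega$ and $n\widehat\theta=O_P(1)$. We have
$$nB(v/n)=\int\big(|n\sigma z+w'v|-|n\sigma z|\big)\,d\mu_T.$$
This converges to the drift of $\mathbb Q_\omega$, uniformly on compact sets. Lemmas A.2(i), A.4 and C.2 give $nQ(\cdot/n)\Rightarrow\mathbb Q_\omega$. Consequently,
$$nQ^s(v/n)\Rightarrow\mathbb E_S\,\mathbb Q_\omega(v+bS\iota),\qquad b=\tau/\omega.$$

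We check that the limit has a unique minimizer. Lemma C.1 gives $\mathbb E\sup_{|v|\le R}|W(v)|\le C\sqrt R$. The Borel–Cantelli lemma on dyadic shells then shows that $W(v)=o(|v|)$ almost surely as $|v|\to\infty$. The drift is at least $c|v|-C$, so a minimizer exists.

For $b>0$, the increment of $\mathbb E_SW(v+bS\iota)$ between $v$ and $\bar v$ has variance
$$\iint\Big\{\Phi\Big(\frac{u+w'v}b\Big)-\Phi\Big(\frac{u+w'\bar v}b\Big)\Big\}^2du\,d\nu.$$
For $b=0$ the variance is $\int|w'(v-\bar v)|\,d\nu$. Both are positive when $v\ne\bar v$, by Assumption 4.3.

Facts C.3 and C.4 now give the limit of $n\widehat\theta$. By (A.2), $n|\gamma_0-\gamma_*|=o_P(1)$. This proves Theorem 4.3(i), and Theorem 4.1 in this case.

*Step 3: the case $\omega=0$.* Now $n\sigma\to\infty$. By Lemmas A.2(i), A.4 and C.1, uniformly on compact sets,
$$\sigma^{-1}Q^s(\sigma v)\xrightarrow{P}\int\mathbb E_S\big(|z+\tau S+w'v|-|z|\big)\,d\mu.$$
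The limit has a positive definite Hessian everywhere. Its gradient at zero is $\int w\{2\Phi(z/\tau)-1\}\,d\mu$, which vanishes by Lemma A.2(iii). With (A.11), this shows that $\widehat v:=\widehat\theta/\sigma=o_P(1)$.

With probability tending to one, $\widehat\theta$ is interior, and (A.10) gives
$$\mathbb E_S[S\,Q_w(\widehat\theta-\widehat\tau\sigma S\iota)]=0.\tag{A.12}$$
We expand $Q_w$ and treat the resulting terms in turn.

First, $\mathbb E_S[S|a+\tau S|]=\tau\{2\Phi(a/\tau)-1\}$. The contribution of $B_w$ is therefore
$$\sigma\widehat\tau\int w\Big\{2\Phi\Big(\frac{z+w'\widehat v}{\widehat\tau}\Big)-1\Big\}d\mu_T=2\tau\{J_\tau+o_P(1)\}\widehat\theta+O_P(\sigma^2).$$
Here we expanded at $\widehat v=0$ and applied Lemma A.2(iii), whose bound is uniform in $\psi$.

Second, $M_w-B_w$ contributes $O_P(\sigma^2)$. The remainder $\mathcal R_w$ contributes
$$O_P(a_T\sigma)+o_P(\sqrt{\sigma/n})=O_P(\sigma^2)+o_P(\sqrt{\sigma/n}),$$
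because $T^\eta\sqrt\sigma\to0$.

Third, the empirical process contributes $-2\sqrt{\sigma/n}\,\zeta_T$. By Lemma C.2,
$$\zeta_T=\sigma^{-1/2}\,\mathbb E_S\big[S\,\mathbb G_w(\sigma\widehat v-\widehat\tau\sigma S\iota)\big]\xrightarrow{d}\mathbb E_S[S\,W_w(-\tau S\iota)].$$
The process $s\mapsto W_w(s\iota)$ is a two-sided Brownian motion with covariance $\Omega$. Integration by parts shows that the limit is centered normal with covariance $\tau\Omega\int(\Phi')^2=\tau\Omega/(2\sqrt\pi)$.

Thus (A.12) becomes
$$\tau\{J_\tau+o_P(1)\}\widehat\theta=\sqrt{\sigma/n}\,\{\zeta_T+o_P(1)\}+O_P(\sigma^2).$$
Together with (A.2), this completes the proof of Theorem 4.1. If $N\gg n^{2/3}$, then $\sigma^2+\sigma T^{-1/2}\ll\sqrt{\sigma/n}$, and Theorem 4.3(ii) follows. In both cases, asymptotic independence follows from (4.1) and Lemma C.2. ∎

### A.7 Proof of Theorem 4.5

Take $\check\alpha=\widetilde\alpha$, so that $\widetilde\theta$ minimizes $Q$. Steps 1 and 2 above apply without the average over $S$. They give $|\widetilde\theta|=O_P(\sigma\vee n^{-1})$ and part (i).

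*Part (ii).* Put $\ell=(\sigma^2/n)^{1/3}$. Then $n^{-1}\ll\ell\ll\sigma$, and $\ell/\sigma^2=(N^2/n)^{1/3}$ grows at least polynomially in $T$. After decreasing $\eta$ if necessary, we have $\epsilon_0\ll\ell$ and $a_T\sigma\ll\ell$.

Define the convex function
$$\mathcal K_T(v)=\int\big\{|z+w'v|-|z|-\operatorname{sgn}(z)\,w'v\big\}\,d\mu_T.$$
Given $w$, the integral over $z$ equals $(w'v)^2$ times a weighted average of $\mathsf p_T(z\mid w)$ over $|z|\le|w'v|$. By Assumption 6, $\mathcal K_T(v)=v'J_0v+o(|v|^2)$ as $(v,T)\to(0,\infty)$. Convexity then gives $\mathcal K_T(v)\ge c_R|v|^2$ on $|v|\le R$, for large $T$. By Lemma A.2(i) and (iii),
$$M(\theta)=\sigma\mathcal K_T(\theta/\sigma)+O(\sigma|\theta|)\qquad\text{for }|\theta|\le R\sigma.$$

On the part of the shell $2^{j-1}\ell<|\theta|\le2^j\ell$ inside this ball, $M(\theta)$ is at least a constant times $4^j\ell^2/\sigma$. By Lemmas A.4 and C.1, the probability that $\mathcal E$ occurs and $\widetilde\theta$ lies there is at most
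$$C_R\big(2^{-3j/2}+2^{-j}a_T\sigma/\ell\big).$$
Summing over $j$ gives $\widetilde\theta=O_P(\ell)$. Since $\sqrt{\ell/n}=\ell^2/\sigma$, Lemmas A.4 and C.2 yield
$$(\sigma/\ell^2)\,Q(\ell v)\Rightarrow v'J_0v+2W(v).$$
We conclude as in Step 2, using $|\gamma_0-\gamma_*|=o_P(\ell)$.

*Part (iii).* By (A.1) and (A.6), $\sqrt T\,\overline{(\widetilde Z-Z)\varepsilon}=o_P(1)$ and $\mathbf b=O_P(\sigma\vee n^{-1})$. Hence (A.8) gives
$$\{\mathbb EZ_tZ_t'+o_P(1)\}\sqrt T(\widetilde\alpha-\alpha_0)=\sqrt T\,\overline{Z\varepsilon}+\sqrt n\,\mathbf b+o_P(1).$$
If $N\gg n$, then $\sqrt n\,\mathbf b=o_P(1)$.

If $N\ll n$, then $T^{-1/2}+\Delta(\sigma)=o(\sigma)$. By (A.6) and the proof of Lemma A.2,
$$(d_0',-2d_0')\,\mathbf b=\overline{(x'd_0)^2|\widetilde{\mathbf 1}-\mathbf 1|}=\sigma\int|z+w'\widetilde\theta/\sigma|\,d\mu_T+o_P(\sigma).$$
The integral is bounded away from zero, since $\mathsf p_T\le C$ and $\mu_T$ has mass at least $c$. As $\sqrt n\,\sigma\to\infty$, the claim follows. ∎

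### A.8 Proof of Theorem 5.1

Multiplying the criterion by a constant leaves $\widehat V$ unchanged, so we use $Q^s$. In (A.10), apply the identity $\mathbb E_S[(S^2-1)|a+\tau S|]=2\tau\Phi'(a/\tau)$ to $B_{ww'}$. All other terms in the numerator are $O_P(\sqrt{\sigma/n}+a_T\sigma)=o_P(\sigma)$. Hence $\sigma\nabla^2Q^s(\widehat\theta)\xrightarrow{P}2J_\tau$.

Let $\widehat c_t=\widetilde f_t'\widehat\gamma/(\widehat\tau\sigma)$ and $c_t=\breve u_t/(\tau\sigma)$. With the same scaling,
$$n\sigma\sum_t\widehat\psi_t\widehat\psi_t'=\frac1{\widehat\tau^2\sigma}\,\overline{(T^\varphi q(\widehat\alpha))^2\,\widetilde w\widetilde w'\,\Phi'(\widehat c)^2}.$$
By (A.9), uniformly in $t$,
$$(T^\varphi q_t(\widehat\alpha))^2\widetilde w_t\widetilde w_t'=4(\varepsilon_tx_t'd_0)^2\breve w_t\breve w_t'+o_P(1)\mathcal X_t^2.$$

By (A.3) and $\widehat\theta=o_P(\sigma)$, there is a deterministic $\epsilon_T\to0$ such that, with probability tending to one,
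$$|\widehat c_t-c_t|\le\epsilon_T(|c_t|+|\breve w_t|)\quad\text{for all }t.$$
For $|w|\ge1$ and $\epsilon_T\le1/4$, splitting the integral at $|a|=|w|$ gives
$$\int\sup_{|b-a|\le\epsilon_T(|a|+|w|)}|\Phi'(b)^2-\Phi'(a)^2|\,da\le C\epsilon_T|w|^2.$$
By Assumption 3.1 and Markov's inequality, we may thus replace $\widehat c_t$ by $c_t$ and drop the $o_P(1)\mathcal X_t^2$ term.

The remaining average has mean tending to $4\Omega/(2\sqrt\pi\,\tau)$ once $\widehat\tau$ is replaced by $\tau$. Its variance is $O(1/(T\sigma))=o(1)$. Combining the two limits gives $(n/\sigma)\widehat V\xrightarrow{P}V_\tau$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The Gaussian Likelihood

The Gaussian model satisfies Assumptions 1–4 for large $T$. Indeed, $\xi_t$ is symmetric and independent of $(x_t,F_t)$, and given $\mathcal C_t$ the index $u_t$ is normal with variance tending to one.

Let $\Sigma_F=I_K-\sigma^2D^{-1}$. Then $\breve F_t\sim\mathcal N(0,I_K)$ and
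$$F_t\mid\mathcal Y_t\sim\mathcal N(\Sigma_F\breve F_t,\ \sigma^2\Sigma_FD^{-1}).$$
With $g_t^\circ=\mathbb E[g_t\mid\mathcal Y_t]$ and $s(\phi)^2=\phi_F'\Sigma_FD^{-1}\phi_F$, the conditional regime probability is
$$\mathsf P_t(\phi)=\Phi\big(\phi'g_t^\circ/\{\sigma s(\phi)\}\big).$$

Given $(x_t,\mathcal Y_t)$, the response is a mixture of two normal laws. The likelihood ratio of one observation under $\phi$ against $\phi_0$ is $1+\Upsilon_t(\phi)$, where
$$\Upsilon_t(\phi)=\{\mathsf P_t(\phi)-\mathsf P_t(\phi_0)\}R_t,\qquad R_t=\frac{l_t-1}{1+\mathsf P_t(\phi_0)(l_t-1)},$$
$$l_t=\exp\{(y_t-x_t'\beta_0)x_t'\delta_0-(x_t'\delta_0)^2/2\}.$$
The denominator of $R_t$ is at least $1\wedge l_t$, and $x_t$ is bounded. Hence, under $\phi_0$ and conditionally on $(x_t,\mathcal Y_t)$, uniformly in the conditioning values,
$$\mathbb ER_t=0,\qquad \|R_t-\varepsilon_tx_t'\delta_0\|_3\le CT^{-2\varphi}.\tag{B.1}$$

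### B.2 Proof of Theorem 4.2

Take as baseline the Gaussian model with $\phi_0=(1,0,\dots,0)'$. The last coordinate of its target is zero. Suppose that another member of $\mathcal P_T$ has parameter $(1,0,\dots,0,\epsilon)'$, with $\epsilon\to0$, and that its observables are within total variation $1/2$ of the baseline. By Lemma A.1, the last coordinate of its target is $\epsilon\{1+o_P(1)\}$.

Test between the two specifications according to whether the last coordinate of $\check\gamma$ exceeds $\epsilon/2$. The two error probabilities sum to at least $1/2$. So under one specification, $|\check\gamma-\gamma_0|\ge\epsilon/3$ with probability at least $1/4-o(1)$. It remains to construct alternatives for which $\epsilon$ has the order of each term of $1/r_{NT}$.

*Step 1: the terms $1/n$ and $\sqrt{\sigma/n}$.* Stay within the Gaussian model and change only the intercept. For $b>0$, the function $\Phi(u/b)-\Phi((u-\epsilon)/b)$ has integral $\epsilon$ and is bounded by $1\wedge(\epsilon/b)$. The density of $\phi_0'g_t^\circ$ is bounded. By (B.1), the Kullback–Leibler divergence between the two samples is at most
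$$T\,\mathbb E\Upsilon_t^2\le Cn\min(\epsilon,\ \epsilon^2/\sigma).$$
Take $\epsilon=c_2(n^{-1}\vee\sqrt{\sigma/n})$ with $c_2$ small. Pinsker's inequality gives total variation at most $1/2$.

*Step 2: the term $1/N$.* Let $F_{1t}$ be the first factor, and put
$$\psi_0(u)=\cos u-\mathbb E\cos F_{1t},\qquad \psi(u)=\sigma^2\psi_0(u)-b\sin u.$$
Then $\mathbb E\psi(F_{1t})=0$. By symmetry,
$$\mathbb E\big[\psi(F_{1t})\{F_{1t}+\psi(F_{1t})\}\big]=\sigma^4\,\mathbb E\psi_0(F_{1t})^2-b\,\mathbb E[F_{1t}\sin F_{1t}]+b^2\,\mathbb E\sin^2F_{1t}.$$
Since $\mathbb E[F_{1t}\sin F_{1t}]\to e^{-1/2}$, this quadratic has a root $b=O(\sigma^4)$. Choose that root. Then $\psi$ and its first two derivatives are uniformly $O(\sigma^2)$, and
$$\epsilon:=\psi(0)=\{1-e^{-1/2}+o(1)\}/N.$$

Let $\Lambda_1$ be the first column of $\Lambda$. Define
$$F_{1t}^\dagger=F_{1t}+\psi(F_{1t}),\qquad e_t^\dagger=e_t-\Lambda_1\psi(F_{1t}),$$
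and leave the other factors unchanged. Then $\Lambda F_t^\dagger+e_t^\dagger=\mathcal Y_t$. The map $u\mapsto u+\psi(u)$ is strictly increasing for large $N$, so
$$1\{F_{1t}^\dagger>\epsilon\}=1\{F_{1t}>0\}.$$
The new specification thus has threshold $\epsilon$ and exactly the same observables as the baseline. It also has the same $U$, $D$ and $\Lambda$. We check that it belongs to $\mathcal P_T$.

- *Assumptions 1 and 2.* The data remain i.i.d. The choice of $\psi$ gives $\mathbb Ee_t^\dagger=0$ and $\mathbb EF_t^\dagger e_t^{\dagger\prime}=0$. Also $|e_t^\dagger-e_t|\le C\sigma$, so the moment bounds persist.
- *Assumption 3.2.* We have $\xi_t^\dagger=\xi_t-\psi(F_{1t})/\sigma$. Given $(x_t,F_t^\dagger)$, this is normal with fixed variance and mean $O(\sigma)$.
- *Assumption 3.1.* Given $\xi_t^\dagger=z$, the density of $F_{1t}$ at $u$ is proportional to its unconditional normal density times $\exp[-D_{11}\{z\psi(u)/\sigma+\psi(u)^2/(2\sigma^2)\}]$. The other conditioning variables are independent of this pair. The exponent and its derivative in $u$ are bounded by $C(1+|z|)$. So the conditional density and its derivative are bounded by $Ce^{C|z|}$. The same holds after the change of variable $u\mapsto u+\psi(u)-\epsilon$. We may take $L_t=C\exp(C|\xi_t^\dagger|)$.
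- *Assumption 4.* The variable $F_{1t}^\dagger$ is independent of $(x_t,w_t,\varepsilon_t)$, and its density is bounded below on compact sets. This gives both rank conditions.

For each $T$, use whichever of the two alternatives has the larger $\epsilon$. ∎

### B.3 Proof of Theorem 4.4

Put $\ell=1/r_{NT}=\sqrt{\sigma/n}$, so that $\ell/\sigma\to0$, and let $\phi_v=\phi_0+\ell(0,v')'$. Let $w_t^\circ$ be the last $K$ coordinates of $g_t^\circ$. Note that $s(\phi_v)=s(\phi_0)+O(\ell)$ and $s(\phi_0)\to s_0$.

Fix $w_t^\circ=w$ and substitute $\phi_0'g_t^\circ=\sigma s(\phi_0)a$. Differentiating along the segment from $\phi_0$ to $\phi_v$ gives
$$\frac\sigma\ell\{\mathsf P_t(\phi_v)-\mathsf P_t(\phi_0)\}\longrightarrow\frac{w'v}{s_0}\,\Phi'(a)\quad\text{in }L^2(da).$$
The $L^2(da)$ norm of the left side is at most $C|w|$. Given $w_t^\circ$, the variable $\phi_0'g_t^\circ$ is normal with variance tending to one. Dominated convergence and (B.1) therefore give
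$$T\,\mathbb E[\Upsilon_t(\phi_v)\Upsilon_t(\phi_{\bar v})]\to\frac{v'\Omega\bar v}{2\sqrt\pi\,s_0}=v'V_{s_0}^{-1}\bar v,\qquad T\,\mathbb E|\Upsilon_t(\phi_v)|^3=O(T^{-\varphi}).$$

Expand $\log(1+\Upsilon_t)$ and apply Lyapunov's theorem. Jointly over finitely many $v$,
$$\log\frac{dP_v}{dP_0}\xrightarrow{d}v'\mathcal Z-\tfrac12v'V_{s_0}^{-1}v,\qquad \mathcal Z\sim\mathcal N(0,V_{s_0}^{-1}).$$

Let $\gamma_*$ be defined from the baseline $\phi_0$. It is a function of the observed panel and known constants. Lemma A.1 and $N\gg n^{2/3}$ give, under $P_v$,
$$r_{NT}\{\gamma_{02}(v)-\gamma_{*2}\}=v+o_P(1).$$
Apply Fact C.5 to the statistic $r_{NT}(\check\gamma_2-\gamma_{*2})$. Since $\mathcal L$ is bounded and Lipschitz, the lower bound follows.

Under each $P_v$, Lemmas A.1 and A.3 show that $\widetilde\gamma_F'\widehat D^{-1}\widetilde\gamma_F\xrightarrow{P}s_0^2$. Theorem 4.3(ii) applies along $P_v$, with the same limit $\mathcal N(0,V_{s_0})$ for every $v$. This proves equality for $\widehat\gamma$. ∎

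## Appendix C: Technical Lemmas

We use the following published results.

**Fact C.1** (Shao, 1995, Theorem 1.1). Let $Y_t$ be stationary, centered and $\rho$-mixing, and let $p\ge2$. If $\sum_i\rho_{2^i}^{2/p}<\infty$, then
$$\mathbb E\Big|\sum_{t\le T}Y_t\Big|^p\le C\big(T^{p/2}\|Y_1\|_2^p+T\|Y_1\|_p^p\big).$$
The constant depends only on $p$ and $(\rho_m)$. Assumption 1.2 implies $\rho_m\le C/m$, so this applies for every $p$.

**Fact C.2** (Hall and Heyde, 1980, Theorem 3.2). Suppose that a martingale difference array satisfies $\mathbb E\max_tY_{Tt}^2\to0$ and $\sum_tY_{Tt}^2\xrightarrow{P}s^2$, a constant. Then $\sum_tY_{Tt}\xrightarrow{d}\mathcal N(0,s^2)$.

**Fact C.3** (Kim and Pollard, 1990, Lemma 2.6). Suppose that a continuous Gaussian process on $\mathbb R^K$ has increments of positive variance between distinct points. Then almost surely it has at most one minimizer.

**Fact C.4** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose that processes converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. If their minimizers are tight, then these converge in distribution to that minimizer.

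**Fact C.5** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that the finite-dimensional laws of $\log(dP_v/dP_0)$ converge under $P_0$ to those of $v'\mathcal Z-v'V^{-1}v/2$, where $\mathcal Z\sim\mathcal N(0,V^{-1})$. Then, for any statistics $\check v$ and any loss as in Theorem 4.4,
$$\sup_{\mathcal V\ \mathrm{finite}}\ \liminf_T\ \max_{v\in\mathcal V}\ \mathbb E_v\mathcal L(\check v-v)\ge\mathbb E\mathcal L(\mathcal N(0,V)).$$

**Lemma C.1.** *For every weight $X$ and all $0<\epsilon_1\le\epsilon$,*
$$\mathbb E\sup_{\substack{|\theta|,|\bar\theta|\le\epsilon\\|\theta-\bar\theta|\le\epsilon_1}}|\mathbb G^X(\theta)-\mathbb G^X(\bar\theta)|\le C\sqrt\epsilon\,\Big(1\wedge\frac{\epsilon_1+T^{-1}}\epsilon\Big)^{1/8}.$$
*In particular, $\mathbb E\sup_{|\theta|\le\epsilon}|\mathbb G^X(\theta)|\le C\sqrt\epsilon$.*

*Proof.* Let $O_t(\theta,a)=1\{|\breve u_t+\breve w_t'\theta|\le a|\breve w_t|\}$. This dominates $|\chi_t(\bar\theta)-\chi_t(\theta)|$ whenever $|\bar\theta-\theta|\le a$.

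Decompose $X=\sum_{j\ge0}2^jX^{(j)}$, where
$$X^{(0)}=X1\{|X|\le1\},\qquad X^{(j)}=2^{-j}X1\{2^{j-1}<|X|\le2^j\}\quad(j\ge1).$$
Put $b_j=16^{-j}$ and $\ell_j=1/(Tb_j)$. Then $|X^{(j)}|\le1$, and by (A.1),
$$\mathbb E[|X_t^{(j)}|O_t(\theta,a)]\le Cb_ja\quad\text{for all }\theta,a.$$

Suppose that $\ell_j\le a\le2\epsilon$ and $|Y_t|\le|X_t^{(j)}|O_t(\theta,Ca)$. Since $Tb_ja\ge1$, Fact C.1 gives
$$\Big\|T^{-1/2}\sum_t(Y_t-\mathbb EY_t)\Big\|_{4K}\le C\sqrt{b_ja}.$$
The maximum of $C(\epsilon/a)^K$ such sums therefore has expectation at most
$$C\,b_j^{1/2}\epsilon^{1/4}a^{1/4}.\tag{C.1}$$

Assume first that $\ell_j\le\epsilon$. Chain through cubic grids with meshes $\ell_j,2\ell_j,\dots$, stopping at the first mesh that is at least $\epsilon_1\vee\ell_j$. At mesh $a$ there are at most $C(\epsilon/a)^K$ links. The same count applies to neighboring pairs in the coarsest grid. Summing (C.1) over the meshes gives $Cb_j^{1/2}\epsilon^{1/4}(\epsilon_1+\ell_j)^{1/4}$.

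Within a cell of the finest grid, bound each summand by $|X_t^{(j)}|O_t(\theta,C\ell_j)$. The centered sums of these bounds obey (C.1). Their means contribute $C\sqrt T\,b_j\ell_j=C\sqrt{b_j\ell_j}$, which is no larger in order.

If $\ell_j>\epsilon$, use the single bound $|X_t^{(j)}|O_t(0,\epsilon)$. It gives $C\sqrt T\,b_j\epsilon\le C\sqrt{b_j\epsilon}$.

In both cases, the expected modulus for $X^{(j)}$ is at most
$$C\sqrt{b_j\epsilon}\,\Big(1\wedge\frac{\epsilon_1+\ell_j}\epsilon\Big)^{1/4}\le C\,2^{-3j/2}\sqrt\epsilon\,\Big(1\wedge\frac{\epsilon_1+T^{-1}}\epsilon\Big)^{1/8}.$$
Multiply by $2^j$ and sum over $j$. ∎

**Lemma C.2.** *Let Assumption 5 hold, and suppose that $\ell\to0$ and $T\ell\to\infty$. Jointly in $k$ and uniformly on compact sets, $\ell^{-1/2}\mathbb G_k(\ell\,\cdot)\Rightarrow W_k$. The limits are continuous centered Gaussian processes with*
$$\mathbb EW_k(v)W_{\bar k}(\bar v)=\int k(w)\bar k(w)\,\mathcal H(w;v,\bar v)\,d\nu.$$
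*The convergence is joint with that of $\sqrt T\,\overline{Z\varepsilon}$, whose normal limit is independent of the $W_k$.*

*Proof.* Lemma C.1 gives asymptotic equicontinuity. The summands
$$Y_{Tt}=(T\ell)^{-1/2}\varepsilon_tx_t'd_0\,k(\breve w_t)\{\chi_t(\ell v)-\chi_t(0)\}$$
are martingale differences. By (A.1), $\sum_t\mathbb EY_{Tt}^4\le C/(T\ell)\to0$. Hence $\mathbb E\max_tY_{Tt}^2\to0$. By the variance bound, sums of squares and cross products differ from their expectations by $o_P(1)$.

The product $\{\chi_t(\ell v)-\chi_t(0)\}\{\chi_t(\ell\bar v)-\chi_t(0)\}$ is the indicator that $u_t$ lies in an interval of length $\ell\,\mathcal H(\breve w_t;v,\bar v)$. That interval is within $C(\sigma|\xi_t|+\ell|\breve w_t|)$ of zero. Assumptions 3.1 and 5 then give the stated covariance.

Finally, the covariance with $\sqrt T\,\overline{Z\varepsilon}$ is $O(\sqrt\ell)$ by (A.1). Apply Fact C.2 to linear combinations. ∎
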